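\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\C}{\mathbb C}
\newcommand{\Db}{\overline{\mathbb D}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{\LARGE\bf A Characterization of Convexity for Optimal Distributed Control with Arbitrary Signal Structure Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal structure specifies which measurements and which control signals each node of a distributed controller may use. We consider finite-dimensional linear time invariant plants, noise-free links, and controllers in which every node is a separate filter. For every structure that can stabilize the plant, we give a necessary and sufficient algebraic condition for the $H_2$ closure of the achievable closed-loop responses to be convex. When it holds, one convex problem followed by a node-by-node construction comes arbitrarily close to the optimal cost. We also characterize the structures that lose nothing against a centralized controller. For example, suppose that each sensor is wired to its own node, links may have direct feedthrough, the disturbance has rank $r$, and the unstable eigenvalues are geometrically simple. Then every $(r+1)$-connected communication graph has the centralized infimal cost, while an $r$-connected graph need not.
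\end{abstract}

\section{Introduction: The Price of Structure}

A constraint on the architecture of a controller raises two questions: whether the plant can still be stabilized, and how well it can be controlled. When the constraint sets entries of the controller's transfer matrix to zero, fixed modes answer the first question, and quadratic invariance identifies the cases in which the second is convex.

Rai and Warnick \cite{RW} proposed to constrain the \emph{signal structure} instead. The controller is written as $u=Qu+Py$, and the zero patterns of $Q$ and $P$ are prescribed. Each node hears a few sensors and the control signals of a few neighbors, although $K=(I-Q)^{-1}P$ may be full. They described a sequential procedure for stabilization, observed that a ring of three nodes already violates quadratic invariance, and left optimal design open. The admissible $K$ do not form a subspace, so the usual theory does not apply.

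This paper determines when optimal control with a signal structure is convex. Theorem~\ref{thm:main} treats every plant and every structure that can stabilize it, including structures with link delays. Two conditions appear. The first says that the information of the nodes is partially nested once a \emph{generic} controller has been connected. It can hold when the open-loop information is far from nested, because control signals carry information. The second rules out unstable modes that arise when several nodes are forced to implement the same relation. When both hold, the structured problem has the same infimum as an explicit model matching problem.

Theorem~\ref{thm:lossless} specializes this to a test for a structure to be as good as a centralized controller. Under the hypotheses in the abstract, $r+1$ incoming communication links per node suffice, however many nodes there are. The directed ring of \cite{RW} suffices for a stable plant with one disturbance that reaches every sensor. With a disturbance of full rank, the same ring is never convex.

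These results concern infima, which need not be attained. We do not bound the order or the gains of the controllers, and we do not solve the problems that fail the test.

\section{Related Work}

Wang and Davison \cite{WD} characterized decentralized stabilizability by fixed modes. Versions for coprime factorizations and for arbitrary sparsity patterns are in \cite{GD,AR}. Park and Sahai \cite{PS} related stabilizability to network coding and cut conditions. Our cut conditions concern optimal performance.

Ho and Chu \cite{HC} introduced partially nested information. Rotkowitz and Lall \cite{RL} proved that quadratically invariant subspace constraints are convex in the Youla parameter. The closest result to ours is the converse of Lessard and Lall \cite{LL}. It concerns constraints on $K$, and it characterizes convexity of the closed-loop maps under invertibility assumptions on the performance channels. Without those assumptions the closed-loop maps can be convex although quadratic invariance fails. Internal quadratic invariance \cite{IQI} and variable elimination \cite{SL} detect such cases. We allow any disturbance channel, treat all regulated outputs at once, and require internal stability of the network of nodes.

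The last requirement matters, because a structured transfer matrix need not have a suitable structured realization \cite{LKR}. Convex families of implementable controllers are given in \cite{VE}, by system level synthesis \cite{SLS}, and by sparsity invariance \cite{SI}. Network realization functions \cite{NRF} provide such a family for controllers of the form $u=Qu+Py$. For a general structure, these families are subsets of the admissible controllers. Here the infimum is over all of them.

Lemma~\ref{lem:bezout} is a form of the fixed mode theorem, proved sequentially in the spirit of \cite{RW}. The idea of moving a curve off a set of codimension two, and then solving equations along it, comes from the fibration method of arithmetic geometry \cite{Sk}.

\section{Dynamical Structure Functions in Feedback}

We work in discrete time, with $z$ the unit delay. Let $\cR$ be the ring of real rational functions without poles in the closed unit disc $\Db$. It is a principal ideal domain, and its units are its elements without zeros in $\Db$. The \emph{normal rank} of a rational matrix is its rank for generic $z$. Continuous time is covered by $z=(1-s)/(1+s)$. This preserves the $H_\infty$ norm, while the $H_2$ norm acquires the frequency weight $(1+\omega^2)^{-1}$. We use the standard theory of coprime factorizations \cite{V}.

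The plant is $y=Gu+G_ww$, with $m$ control inputs, $p$ measurements and a disturbance $w$. Its realization is stabilizable from $u$ and detectable from $y$. Let $G=ND^{-1}$ be right coprime, and put
$$v=\begin{bmatrix}u\\y\end{bmatrix},\qquad \Gamma=\begin{bmatrix}D\\N\end{bmatrix}.$$
Let $\Phi\in\cR^{(m+p)\times r}$ be the map from $w$ to $v$ under some centralized stabilizing controller. The plant equations become $v=\Gamma\xi+\Phi w$ with $\xi$ free. Every regulated output has the form $W_0w+W_1v$ with $W_0,W_1$ over $\cR$.

The controller is a dynamical structure function $u=Qu+Py$ \cite{GW} with prescribed patterns $(Q^{bin},P^{bin})$. Node $i$ implements row $i$ as one minimally realized filter. A coprime factorization turns this row into
$$x_iC_iv=0.$$
Here $x_i$ is a row vector over $\cR$, the first row of $C_i$ selects $u_i$, and its other rows select the signals that node $i$ hears. Links may have direct feedthrough. To impose a delay, or strict properness, multiply the corresponding row of $C_i$ by a power of $z$. This section and the next allow such rows.

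Write $x=(x_1,\dots,x_m)$, let $X$ have rows $x_iC_i$, and define
$$f=\det(X\Gamma),\quad \Upsilon=\Gamma(X\Gamma)^{-1},\quad \Psi=\Phi-\Upsilon X\Phi .$$
The interconnection of plant and nodes is internally stable exactly when $f$ is a unit. We then call $x$ \emph{stabilizing}, and $\Psi$ is the closed-loop map from $w$ to $v$. Let $\cA$ be the set of these maps. Properness of the nodes and of $(I-Q)^{-1}$ is obtained by adding a small constant to the first entry of each $x_i$. This changes $\Psi$ arbitrarily little in $H_\infty$, so it affects no closure or infimum below.

Now regard the entries of $x$ as indeterminates. By the Schur complement formula, the entries of $F=f\Psi$ are bordered determinants of $X\Gamma$. Hence $f$ and $F$ are linear in each $x_i$:
$$f=\sum_\alpha f_\alpha x^\alpha,\qquad F=\sum_\alpha F_\alpha x^\alpha ,$$
where each monomial contains one variable from every node. Replacing the monomials by independent parameters gives the affine set
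$$\cH=\Big\{\sum_\alpha c_\alpha F_\alpha:\ c_\alpha\in\cR,\ \sum_\alpha c_\alpha f_\alpha=1\Big\}.$$
The choice $c_\alpha=x^\alpha/f$ and the formula for $\Psi$ show that
\begin{equation}\label{eq:incl}
\cA\subseteq\cH\subseteq\Phi+\Gamma\cR^{m\times r}.
\end{equation}

The rows of $C_i\Psi$ describe what node $i$ learns about $w$. Let the $r_i$ rows of $Z_i$ be a basis of the $\cR$-module generated by the rows of all the $C_iF_\alpha$. There is a unique polynomial matrix $J_i$ with
$$C_iF(z,x)=J_i(z,x)Z_i(z).$$
Let $g_i$ be the greatest common divisor in $\C(z)[x]$ of the $r_i\times r_i$ minors of $J_i$, with $g_i=1$ if $r_i=0$. Our two conditions are as follows.
\begin{itemize}
\item[(C1)] \emph{At the point $z$:} for each $i$, the matrix $J_i(z,x)$ has rank $r_i$ for some complex $x$.
\item[(C2)] The polynomial $fg_1\cdots g_m$ is nonzero, and its distinct irreducible factors $h_1,\dots,h_t$ in $\C(z)[x]$ have linearly independent degree vectors
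$$\deg h_l=(\deg_{x_1}h_l,\dots,\deg_{x_m}h_l).$$
\end{itemize}
Each $h_l$ is homogeneous in every $x_i$, because it divides a polynomial with this property. Checking the conditions takes finitely many Smith forms, factorizations and root locations. The number of monomials can be exponential in $m$.

\begin{example}\label{ex:two}
Let $y=zu_1+w$, and let two nodes hear $y$, so that $a_iu_i=b_iy$. Then
$$f=a_2(a_1-zb_1),\qquad F=(a_2b_1,\ a_1b_2,\ a_1a_2)^T.$$
Here $Z_1=Z_2=1$, and (C1) holds everywhere. We find $g_1=a_2$ and $g_2=a_1$. The factors $a_1$ and $a_1-zb_1$ have the same degree vector, so (C2) fails.

The obstruction can be seen directly. If $u_i=q_iw$ is achievable, then $q_2$ must vanish at the unstable zeros of $1+zq_1$. Otherwise both nodes would contain the same unstable pole, driven by the same signal. This is a nonconvex constraint, although the pattern of $K$ is quadratically invariant.

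If node 2 also hears $u_1$, so that $a_2u_2=b_2y+cu_1$, the second entry of $F$ becomes $a_1b_2+cb_1$. Then $g_2=1$ and (C2) holds.
\end{example}

\section{Main Result}

We design the controller as follows.

\noindent{\bf Procedure $\mathbb O$}
\begin{enumerate}
\item Minimize $\|W_0+W_1\Psi\|$ over the affine set $\cH$, to the desired accuracy.
\item Perturb $\Psi$ slightly within $\cH$, as in the proof of Theorem~\ref{thm:main}.
\item For each node, compute the module of rows $x_i$ with $x_iC_i\Psi=0$.
\item Choose $x_1,\dots,x_m$ from these modules one after another, as in Lemma~\ref{lem:bezout}, so that $f$ is a unit.
\end{enumerate}

\begin{theorem}\label{thm:main}
Suppose that some controller with the given signal structure stabilizes the plant. The following are equivalent.
\begin{itemize}
\item[(a)] The $H_2$ closure of $\cA$ is convex.
\item[(b)] $\cA$ is $H_2$-dense in $\cH$.
\item[(c)] For all stable $W_0,W_1$, the infima of $\|W_0+W_1\Psi\|_2$ over $\cA$ and over $\cH$ agree.
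\item[(d)] (C1) holds at every $|z|<1$, and (C2) holds.
\end{itemize}
In this case Procedure $\mathbb O$ comes arbitrarily close to the optimal $H_2$ cost. If (C1) also holds on the unit circle, then $\cA$ is $H_\infty$-dense in $\cH$, and the same is true of the $H_\infty$ cost.
\end{theorem}

Thus one convex problem is exact whenever the achievable responses have a convex closure. We prepare the proof with some notation and five lemmas.

Since a stabilizing $x$ exists, $f(z,\cdot)\not\equiv0$ for each $z\in\Db$. The module generated by the pairs $(f_\alpha,F_\alpha)$ therefore has a basis $(1,\Psi_0),(0,M_1),\dots,(0,M_n)$. The elements of $\cH$ are
$$\Psi_\theta=\Psi_0+\sum_k\theta_kM_k,\qquad\theta\in\cR^n.$$
Let $(f_\alpha,\pi_\alpha)$ be the coordinates of $(f_\alpha,F_\alpha)$ in this basis. These vectors generate $\cR^{1+n}$. Put
$$\tau(z,x)=\frac1f\sum_\alpha\pi_\alpha x^\alpha .$$
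Then $\Psi=\Psi_\tau$, and $\tau$ has degree zero in each $x_i$. Define $L_i$, affine in $\theta$, by $C_i\Psi_\theta=L_i(z,\theta)Z_i$. Since $X\Psi=0$,
\begin{equation}\label{eq:JL}
J_i=fL_i(z,\tau),\qquad x_iL_i(z,\tau)=0 .
\end{equation}

Let $\partial_b$ differentiate in one variable of node $j$, and let $c_b$ be the corresponding row of $C_j$. Write $\psi_b=c_b\Psi$, and let $\Upsilon_j$ be column $j$ of $\Upsilon$. Then
\begin{equation}\label{eq:der}
\partial_b\Psi=-\Upsilon_j\psi_b,\qquad \partial_b\Upsilon=-\Upsilon_jc_b\Upsilon .
\end{equation}
Because $X\Upsilon=I$, wherever $f\ne0$ we have
\begin{equation}\label{eq:rank}
\rank\frac{\partial\Psi}{\partial x}=\sum_i\rank C_i\Psi .
\end{equation}

We discard the finitely many poles of the data, which lie outside $\Db$. Call $z$ \emph{regular} if the $M_k(z)$ are independent and each $Z_i(z)$ has full row rank. All but finitely many $z$ are regular. For regular $z$ and $\theta\in\C^n$, (\ref{eq:incl}) gives
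\begin{equation}\label{eq:inv}
\begin{gathered}
f(z,x)\ne0\ \text{ and }\ x_iL_i(z,\theta)=0\ \text{ for all }i\\
\Longrightarrow\quad\tau(z,x)=\theta .
\end{gathered}
\end{equation}
Indeed, $X(\Phi+\Gamma\Theta)=0$ determines $\Theta$.

Finally, $H_2$ convergence of $\Psi_\theta$ implies locally uniform convergence of $\theta$ in the open disc. This is clear near regular points, and follows at the other points from the maximum principle.

\begin{lemma}\label{lem:bezout}
Let $\mathcal K_i$ be an $\cR$-module of rows for node $i$. Suppose that for each $z\in\Db$ some $x\in\prod\mathcal K_i$ has $f(z,x(z))\ne0$. Then $\prod\mathcal K_i$ contains a stabilizing $x$.
\end{lemma}
\begin{proof}
Choose bases of the $\mathcal K_i$. The coefficients of the multilinear form $f$ in these bases have no common zero in $\Db$. Arrange them in a matrix whose rows correspond to the basis of $\mathcal K_1$. Its first Smith invariant is a unit, so some $\cR$-combination of its rows vanishes nowhere in $\Db$. Let $x_1$ be the corresponding element of $\mathcal K_1$. The remaining form in $x_2,\dots,x_m$ again has coefficients without a common zero. After $m$ steps we obtain a unit.
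\end{proof}

This reduces the implementation of a response to a question at each point of the disc.

\begin{lemma}\label{lem:lift}
Let $\theta\in\cR^n$. Suppose that for each $z_0\in\Db$ there is a complex vector $x^0$ with $f(z_0,x^0)\ne0$ and the following property. For every $i$, the row $x_i^0L_i(z,\theta(z))$ vanishes at $z_0$ to higher order than some nonzero $r_i\times r_i$ minor of $L_i(z,\theta(z))$. Then $\Psi_\theta\in\cA$.
\end{lemma}
\begin{proof}
Write $L_i$ for $L_i(z,\theta(z))$, and let $\mathcal K_i$ be its left kernel over $\cR$. Fix $z_0$, and let $E_i$ select the rows of the stated minor. The row
$$x_i^0-x_i^0L_i(E_iL_i)^{-1}E_i$$
annihilates $L_i$, is analytic at $z_0$, and equals $x_i^0$ there. The Smith form of $L_i$ then shows that $x_i^0$ is in the complex span of the values of $\mathcal K_i$ at $z_0$.

By multilinearity, Lemma~\ref{lem:bezout} applies. It gives a stabilizing $x$ with $X\Psi_\theta=0$, whose response is $\Psi_\theta$ by (\ref{eq:incl}).
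\end{proof}

Next we show that $\cH$ is the tightest closed convex relaxation, up to closure.

\begin{lemma}\label{lem:hull}
In $H_2$ and in $H_\infty$, the closed convex hull of $\cA$ is the closure of $\cH$.
\end{lemma}
\begin{proof}
Let $x$ be stabilizing, and let $e$ be a row over $\cR$ for node $j$. Subtract an $\cR$-multiple of $x_j$ from $e$ to obtain $e'$ for which $f$ is constant along $x_j+\lambda e'$, $\lambda\in\mathbb R$. This is possible because $f$ is linear in $x_j$ and is a unit at $x$. Along this line $\tau$ is affine in $\lambda$. By homogeneity, its slope is the derivative $d\tau_x(e)$.

A closed convex set that contains a line is invariant under translation along it. So it suffices to prove that these slopes, over all $x,j,e$, generate $\cR^n$ additively. They generate an $\cR$-module. If it is proper, its Smith form gives $z_0\in\Db$ and a nonzero row $\ell$ such that $\ell\,\partial\tau/\partial x$ vanishes at $(z_0,x(z_0))$ for every stabilizing $x$.

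Take any real $x^0$ with $f(z_0,x^0)\ne0$, and let $q$ be the real minimal polynomial of $z_0$. Apply Lemma~\ref{lem:bezout} to the modules generated by $x_i^0$ and all rows divisible by $q$. We get a stabilizing $x$ in which each $x_i(z_0)$ is a nonzero multiple of $x_i^0$. By homogeneity, $\ell\,\partial\tau/\partial x$ vanishes at $(z_0,x^0)$.

Hence $\ell\tau(z_0,\cdot)$ is a constant $c$, and $\ell\pi_\alpha(z_0)=cf_\alpha(z_0)$ for all $\alpha$. This is impossible, since the $(f_\alpha,\pi_\alpha)$ generate $\cR^{1+n}$.
\end{proof}

The next lemma interprets (C1). Fix $z_0\in\Db$. Let $\cO$ be the ring of complex rational functions of $(z,x)$ whose denominator is not divisible by $z-z_0$. Then $f$ is a unit of $\cO$. Let $\mathcal Z_i$ be the $\cO$-module generated by the rows of $C_i\Psi$.

\begin{lemma}\label{lem:nested}
(C1) holds at $z_0$ if and only if
\begin{equation}\label{eq:nested}
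(c_a\Upsilon_j)\psi_b\in\mathcal Z_i
\end{equation}
for all nodes $i,j$ and all variables $a$ of $i$ and $b$ of $j$. Moreover, (\ref{eq:nested}) holds if the image of $\tau(z_0,\cdot)$ is Zariski dense in $\C^n$.
\end{lemma}

Condition (\ref{eq:nested}) is partial nestedness of the generic closed loop: whatever node $j$ can send to node $i$ is already known there.

\begin{proof}
(C1) says that each $J_i$ has a left inverse over $\cO$. Equivalently, $\mathcal Z_i$ is generated by the rows of $Z_i$. By (\ref{eq:der}), $\partial_b\psi_a=-(c_a\Upsilon_j)\psi_b$. So (\ref{eq:nested}) says that each $\mathcal Z_i$ is closed under all the $\partial_b$.

A module generated by rows independent of $x$ is closed under differentiation. Conversely, if $\mathcal Z_i$ is closed under differentiation, it contains the rows of the $m$th order derivatives of $C_iF$. These include every $C_iF_\alpha$. This proves the equivalence.

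If the image of $\tau(z_0,\cdot)$ is dense, its Jacobian has rank $n$ for generic $x$. So $\partial\tau/\partial x$ has a right inverse over $\cO$. The module $\mathcal T=\sum_j\Upsilon_j\mathcal Z_j$ generated by the $\partial_b\Psi$ is then generated by the $M_k$, and is closed under differentiation. Thus it contains
$$\partial_a\partial_b\Psi=\Upsilon_i(c_a\Upsilon_j)\psi_b+\Upsilon_j(c_b\Upsilon_i)\psi_a .$$
Multiplication by row $i$ of $X$ maps $\mathcal T$ into $\mathcal Z_i$. This gives (\ref{eq:nested}) for $i\ne j$. For $i=j$ it is immediate.
\end{proof}

To interpret (C2), let $K_i(z,\theta)$ be the left kernel of the complex matrix $L_i(z,\theta)$. Let $\cG$ be the set of $(z,\theta)$ at which every $L_i$ has rank $r_i$ and $f(z,\cdot)$ is not identically zero on $\prod K_i(z,\theta)$.

Cramer's rule gives local rational bases of the kernels. Hence $\cG$ is Zariski open, and near each of its points there is a rational map $\sigma(z,\theta)\in\prod K_i(z,\theta)$, without poles, such that $f(z,\sigma)\ne0$. By (\ref{eq:JL}),
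\begin{equation}\label{eq:good}
\begin{gathered}
f(z,x)\ne0\ \text{ and }\ \rank J_i(z,x)=r_i\ \text{ for all }i\\
\Longrightarrow\quad(z,\tau(z,x))\in\cG .
\end{gathered}
\end{equation}
A \emph{barrier} is an irreducible hypersurface $\{\varphi(z,\theta)=0\}$ that misses $\cG$, where the polynomial $\varphi$ depends on $\theta$.

\begin{lemma}\label{lem:barrier}
Suppose that (C1) holds at some point. Then (C2) holds if and only if there is no barrier.
\end{lemma}
\begin{proof}
Here (C1) holds for all but finitely many $z$. So the $g_i$ are nonzero and $\cG\ne\emptyset$. Throughout, we omit finitely many values of $z$.

Let $\varphi$ define a barrier, and put $\mu=\varphi(z,\tau(z,x))$. This rational function has degree zero in each $x_i$, and a power of $f$ is a denominator for it. By (\ref{eq:inv}), $\mu(z,\sigma)=\varphi$, so $\mu\notin\C(z)$.

Suppose that an irreducible factor $h$ of its numerator is not among the $h_l$. Then $h$ does not divide $f$, and for each $i$ it fails to divide some $r_i\times r_i$ minor of $J_i$. A generic zero of $h$ therefore satisfies the hypothesis of (\ref{eq:good}). This makes $\varphi$ vanish at a point of $\cG$, a contradiction. Hence $\mu=c(z)\prod h_l^{e_l}$ with integers $e_l$ not all zero, and $\sum e_l\deg h_l=0$. So (C2) fails.

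Conversely, take such an integer relation and put $\mu=\prod h_l^{e_l}$. Fix $(z,\theta)\in\cG$. If $x\in\prod K_i(z,\theta)$ and $f\ne0$, then every $J_i$ has full column rank by (\ref{eq:JL}) and (\ref{eq:inv}), so no $h_l$ vanishes. On the vector space $\prod K_i(z,\theta)$, the function $\mu$ is therefore a constant times a product of integer powers of the irreducible factors of the restriction of $f$. That restriction is multilinear, so its factors involve disjoint sets of nodes. Since $\mu$ has degree zero in each node, it is constant on this space.

Call this constant $\tilde\mu(z,\theta)$. Locally it equals $\mu(z,\sigma)$, so it is rational and has no zeros or poles on $\cG$. It depends on $\theta$, because $\mu=\tilde\mu(z,\tau)$ depends on $x$. Write $\tilde\mu$ in lowest terms, and take an irreducible factor of the numerator or denominator that involves $\theta$. Its generic zero is outside the open set $\cG$, so it defines a barrier.
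\end{proof}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
Lemma~\ref{lem:hull} gives (a)$\Leftrightarrow$(b). Clearly (b) implies (c). For the converse, take $W_1=I$ and $W_0=-\Psi^*$ with $\Psi^*\in\cH$.

\emph{(d) implies (b).} Let $\Sigma$ be the finite set of points of the unit circle where (C1) fails. By (\ref{eq:good}), $\cG$ meets $\{z\}\times\C^n$ for each $z\in\Db\setminus\Sigma$. There is no barrier, so over these $z$ the complement of $\cG$ lies in an algebraic set $\mathcal B\subset\C^{1+n}$ of dimension at most $n-1$.

We first deal with $\Sigma$. Choose a real $x^0$ such that $f(\cdot,x^0)$ has no zero on $\Sigma$ and each $J_i(\cdot,x^0)$ has normal rank $r_i$. Put $\theta^0=\tau(\cdot,x^0)$, and choose a nonzero $r_i\times r_i$ minor of each $L_i(z,\theta^0(z))$. Let $\nu$ exceed the orders of these minors at all points of $\Sigma$, and set
$$q=\prod_{z_0\in\Sigma}(z-z_0)^\nu .$$
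This polynomial is real. By (\ref{eq:JL}), any $\theta\in\cR^n$ for which $\theta-\theta^0$ vanishes to order $\nu$ on $\Sigma$ satisfies the hypothesis of Lemma~\ref{lem:lift} there. These $\theta$ form a coset of $q\cR^n$. The coset is $H_2$-dense in $\cR^n$, since a polynomial without zeros in the open disc is outer.

Fix $\theta$ in the coset. The graph of $\theta+qa$ meets $\mathcal B$ over $\Db\setminus\Sigma$ only if the constant vector $a$ lies in the image of $\mathcal B$ under
$$(z,\theta')\mapsto\frac{\theta'-\theta(z)}{q(z)} .$$
This image lies in a proper algebraic subset of $\C^n$, so arbitrarily small real $a$ avoid it. For such $a$ the graph lies in $\cG$ over $\Db\setminus\Sigma$. At those points the hypothesis of Lemma~\ref{lem:lift} holds with nonvanishing minors. Thus $\Psi_{\theta+qa}\in\cA$.

This proves (b) and justifies the procedure. If $\Sigma$ is empty, then $q=1$ and $\theta$ is arbitrary, which gives density in $H_\infty$.

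\emph{(b) implies (d).} Let $|z_0|<1$. By (b), every real vector is a limit of values of $\tau(z_0,\cdot)$. Lemma~\ref{lem:nested} gives (C1) at $z_0$. By Lemma~\ref{lem:barrier}, it remains to exclude a barrier $\mathcal D=\{\varphi=0\}$.

The localization of $\C[z,\theta]$ at $\varphi$ is a discrete valuation ring. Over it, the left kernel of $L_i$ is a direct summand. Hence the kernel has a basis $B_i(z,\theta)$ that is pole free and of full row rank on a Zariski open set $U$ meeting $\mathcal D$. Shrink $U$ so that it contains only regular $z$.

We claim that, at each point of $U\cap\mathcal D$, the form $f$ vanishes on the product of the row spaces of the $B_i$. Otherwise, near that point there is a pole-free $\sigma$ with $\sigma_iL_i=0$ and $f(z,\sigma)\ne0$. By (\ref{eq:inv}), $\tau(z,\sigma(z,\theta))=\theta$, so $\partial\tau/\partial x$ has rank $n$ along $\sigma$. By (\ref{eq:rank}), $\sum_i\rank L_i(z,\theta)=n$ throughout this neighborhood. The sum is generically $\sum r_i$, so every $L_i$ has rank $r_i$ at our point. The point is then in $\cG$, a contradiction.

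Choose $(z_0,\theta_0)\in U\cap\mathcal D$ and $(z_1,\theta_1)\in\cG$, where $z_0,z_1$ are distinct regular points of the open upper half disc. This is possible because both sets project onto all but finitely many $z$. Let $\theta^*$ be a real polynomial vector whose graph passes through both points. Then $\varphi(z,\theta^*(z))$ vanishes at $z_0$ and not at $z_1$.

Let $\Psi_\theta$ be close to $\Psi_{\theta^*}$ in $H_2$. The graph of $\theta$ still meets $\cG$ over $z_1$. By Hurwitz's theorem it also meets $U\cap\mathcal D$, over some $z'$ near $z_0$. Suppose that a stabilizing $x$ has response $\Psi_\theta$. Each $L_i(z,\theta(z))$ has normal rank $r_i$. Hence $x_i(z)$ is in the row space of $B_i(z,\theta(z))$ in a punctured neighborhood of $z'$, and at $z'$ by continuity. The claim gives $f(z',x(z'))=0$, which contradicts stability. So $\Psi_{\theta^*}$ is not in the closure of $\cA$, contrary to (b).
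\end{proof}

\section{Specific Examples}

We now apply Theorem~\ref{thm:main} to links without imposed delays. The \emph{communication graph} has an edge $j\to i$ when node $i$ hears $u_j$.

\subsection{Structures that match a centralized controller}

We first normalize the disturbance. The Youla parametrization \cite{V} gives $\Phi=\Gamma^c\Xi$, where $[\Gamma\ \Gamma^c]$ is invertible over $\cR$ and $\Xi$ has the normal rank of $G_w$. The centralized responses are $(\Gamma^c+\Gamma\Theta)\Xi$ with $\Theta$ stable.

Fix $r\ge1$ with $\rank G_w\le r\le p$. The Smith form gives $\Xi=\Xi_0\Xi_1$, where $\Xi_0\in\cR^{p\times r}$ is left invertible. Replace $\Phi$ by $\Gamma^c\Xi_0$. The original responses are recovered by multiplying by $\Xi_1$ on the right. When $r=\rank G_w$, the matrices $J_i$ are unchanged.

Now $[\Gamma\ \Phi]$ has rank $m+r$ throughout $\Db$, and the centralized responses are $\Phi+\Gamma\cR^{m\times r}$. Call the structure \emph{lossless} if $\cA$ is $H_\infty$-dense in this set. Its infimal $H_2$ and $H_\infty$ costs are then the centralized ones, for every regulated output.

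For a set $S$ of nodes, let $A_S(z)$ be the span of the rows of $C_i[\Gamma\ \Phi](z)$ for $i\in S$. Write $\rho_z(S)$ for its dimension and $\rho(S)$ for the generic dimension. Call a nonempty $S$ \emph{tight} if $\rho(S)=|S|+r$. For tight $S$, let $\gamma_S$ be the determinant whose rows are a basis of $A_S$ over $\C(z)$ and the rows $x_jC_j[\Gamma\ \Phi]$ for $j\notin S$.

\begin{theorem}\label{thm:lossless}
The structure is lossless if and only if
\begin{equation}\label{eq:hall}
\rho_z(S)\ge|S|+r\quad\text{for all }S\ne\emptyset,\ z\in\Db,
\end{equation}
and the distinct irreducible factors of $f\prod_{S\ \mathrm{tight}}\gamma_S$ have linearly independent degree vectors. In particular, (\ref{eq:hall}) suffices if no proper subset of the nodes is tight.
\end{theorem}
\begin{proof}
We use the rank form of Rado's theorem \cite{Rado}. For subspaces $B,V_1,\dots,V_k$, the maximum of $\dim(B+\mathrm{span}\{v_j\})$ over $v_j\in V_j$ is
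$$\min_{T}\Big(\dim\big(B+\textstyle\sum_{j\in T}V_j\big)+k-|T|\Big).$$

Where $f\ne0$, the matrix $C_i\Psi$ has rank $r$ exactly when $A_{\{i\}}$ and the rows of $X[\Gamma\ \Phi]$ span the whole space. By Rado's theorem, this happens for generic $x$ exactly when $\rho_z(S)\ge|S|+r$ for all $S\ni i$.

Suppose that (\ref{eq:hall}) holds. Deleting $r$ columns shows that the rows of $C_i\Gamma(z)$, $i\in S$, have rank at least $|S|$. So $f(z,\cdot)\not\equiv0$ by Rado's theorem, and Lemma~\ref{lem:bezout} gives a stabilizing controller. Also $r_i=r$, and (C1) holds on $\Db$. By (\ref{eq:rank}), the $M_k(z)$ span $\Gamma(z)\C^{m\times r}$ for every $z\in\Db$. Hence $\cH=\Phi+\Gamma\cR^{m\times r}$. By Theorem~\ref{thm:main}, losslessness is now equivalent to (C2).

Conversely, suppose that the structure is lossless. For each $z\in\Db$, the image of $\Psi(z,\cdot)$ is Zariski dense in an affine space of dimension $mr$. By (\ref{eq:rank}), every $C_i\Psi$ has rank $r$ for generic $x$. This is (\ref{eq:hall}).

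It remains to identify the factors in (C2). This step uses only $\rho(S)\ge|S|+r$, and we work over the algebraic closure of $\C(z)$. Where $f\ne0$, the matrix $J_i$ loses rank exactly when some column $\eta\ne0$ annihilates $A_{\{i\}}$ and the rows of $X[\Gamma\ \Phi]$. Let $S\ni i$ consist of the nodes $j$ for which $\eta$ annihilates all of $A_{\{j\}}$. Up to scale, such $\eta$ have at most $m+r-\rho(S)-1$ parameters. Each imposes $m-|S|$ independent linear conditions on $x$. The resulting $x$ therefore have codimension at least
$$\rho(S)-|S|-r+1 .$$
Only tight sets can contribute a hypersurface, and their contribution lies in $\{\gamma_S=0\}$. Conversely, $\gamma_S=0$ forces a loss of rank at every $i\in S$. Hence $f\prod g_i$ and $f\prod\gamma_S$ have the same irreducible factors.

For the last assertion, the factors of the multilinear form $f$ involve disjoint sets of nodes, and the full set of nodes has $\gamma_S\in\C(z)$.
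\end{proof}

\subsection{Controllers on well connected graphs}

\begin{lemma}\label{lem:split}
If the communication graph is strongly connected, then $f$ is irreducible. Suppose also that $\rho(S)\ge|S|+r$ for all nonempty $S$, and that two disjoint tight sets have a tight union. Then (C2) fails.
\end{lemma}
\begin{proof}
A factorization of $f$ splits the nodes into a set $S$ and its complement. Setting the sensor coefficients to zero gives a corresponding factorization of $\det X_u$, where $X_u$ consists of the first $m$ columns of $X$. Both the identity permutation and a simple cycle meeting $S$ and its complement contribute monomials to this determinant. The factorization would then produce a monomial that follows the cycle on $S$ and the identity elsewhere. That map is not a permutation, so $f$ is irreducible.

For the tight sets $S_1,S_2$, the function
$$\frac{\gamma_{S_1}\gamma_{S_2}}{\gamma_{S_1\cup S_2}\,f}$$
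has degree vector zero. The factor $f$ involves every node, so it divides no $\gamma_S$. This is a nontrivial relation among the degree vectors.
\end{proof}

The graph is \emph{$\kappa$-connected} if $m>\kappa$ and every nonempty $S$ hears at least $\min(\kappa,m-|S|)$ nodes outside $S$. This is ordinary vertex connectivity. Let $k$ be the largest nullity of $D(z)$ on $\Db$. It is the largest geometric multiplicity of an unstable eigenvalue of the plant.

\begin{corollary}\label{cor:conn}
Let $p\le m$, and let sensor $j$ be wired to node $j$ only. Suppose that the communication graph is $\kappa$-connected with $\kappa\ge r+1$, and that either $\kappa\ge r+k$ or $r=p$. Then the structure is lossless. For every $r\ge1$ there are a stable plant and an $r$-connected graph for which the closure of $\cA$ is not convex.
\end{corollary}
\begin{proof}
Suppose that $S$ hears at least $\kappa$ other nodes. Its rows include $|S|+\kappa$ rows of $D$, so $\rho_z(S)\ge|S|+\kappa-k$. If $r=p$, then $[\Gamma\ \Phi]$ is invertible and $\rho_z(S)\ge|S|+\kappa$. In both cases (\ref{eq:hall}) holds. Also $\rho(S)\ge|S|+\kappa$, so $S$ is not tight.

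Otherwise $S$ hears every other node. The only rows of $[\Gamma\ \Phi]$ that it lacks belong to sensors $j\notin S$. Hence $\rho_z(S)\ge m+r-(m-|S|)$, which is (\ref{eq:hall}).

If such an $S$ is tight, each $j\notin S$ has a sensor whose row is outside the span of all the other rows. Then $\gamma_S$ is a $\C(z)$-multiple of the product of the sensor coefficients of these nodes. The $m$ rows belonging to $u$ are independent, so at most $r$ sensors have this property. By Lemma~\ref{lem:split}, the degree vectors in Theorem~\ref{thm:lossless} are $(1,\dots,1)$ and at most $r$ distinct coordinate vectors. They are independent because $r<m$.

For the last assertion take $G=0$, $y=w$, $p=r$ and $m\ge r+2$. Let each node hear its $r$ cyclic predecessors. This graph is $r$-connected, and the argument above gives (\ref{eq:hall}). The sets $\{r+1\}$, $\{r+2\}$ and their union are tight. Lemma~\ref{lem:split} and Theorem~\ref{thm:main} apply.
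\end{proof}

When $k\le1$, it is therefore enough for each node to hear its $r+1$ cyclic predecessors. This uses $(r+1)m+p$ scalar links, whereas a full transfer matrix has $mp$ entries. The case $r=p$ places no restriction on the disturbance or on the unstable modes, so it includes problems with independent noise on every sensor.

\subsection{Controllers with a cyclic structure}

\begin{corollary}\label{cor:ring}
Let $p=m\ge2$, let $P^{bin}=I$, and let the communication graph be strongly connected, for instance a directed ring.
\begin{enumerate}
\item If $G$ is stable, $w$ is scalar, and no entry of $G_w$ is zero, then the structure is lossless.
\item If $G_w$ has normal rank $m$ and $\cA\ne\emptyset$, then the $H_2$ closure of $\cA$ is not convex.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case take $r=1$. The matrix $D$ is invertible on $\Db$, and every nonempty proper $S$ hears another node. The full set has rank $m+1$. So (\ref{eq:hall}) holds. Since no entry of $G_w$ is zero, no sensor row lies in the span of the rows belonging to $u$ over $\C(z)$. Thus $\rho(S)\ge|S|+2$ for nonempty proper $S$, and Theorem~\ref{thm:lossless} applies.

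In the second case $r=m$. Suppose that the closure is convex, so that (\ref{eq:nested}) holds. If node $i$ hears $u_j$ through the row $c_a$, then $c_a\Upsilon_j\not\equiv0$, since it equals $1$ at $X=[I\ 0]$. Over the field of rational functions, the row space of $C_i\Psi$ therefore contains that of $C_j\Psi$. By strong connectivity these spaces all agree. They contain every sensor row of $\Psi$, so they have dimension $m$.

Since $x_iC_i\Psi=0$, each $C_i$ must have at least $m+1$ rows, and the graph is complete. Every nonempty set is then tight, so (C2) fails by Lemma~\ref{lem:split}. This contradicts Theorem~\ref{thm:main}.
\end{proof}

Some assumption on the unstable modes is needed even for stabilization. In continuous time, take
$$G=\begin{bmatrix}0&0&\frac{s-1}{(s+1)^2}\\[2pt] \frac1{s-1}&0&0\\[2pt] 0&\frac1{s-1}&0\end{bmatrix},$$
with $D=\mathrm{diag}\big(\frac{s-1}{s+1},\frac{s-1}{s+1},1\big)$. The rows of $\Gamma$ belonging to $u_1$, $u_2$ and $y_1$ vanish at $s=1$. In the ring where node 1 hears $u_2$ and $y_1$, the polynomial $f$ vanishes there for every controller. Corollary~1 of \cite{RW}, on stabilization by a ring, therefore requires an additional hypothesis.

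\section{Conclusion}

For controllers whose nodes are realized separately, we characterized the plants and signal structures for which the achievable responses have a convex $H_2$ closure. The generic closed loop must be partially nested, and the factors in (C2) must have independent degrees. In these cases a convex problem determines the optimal cost, and a sequential construction approaches it. Sparse structures that are not quadratically invariant can pass the test and can match centralized performance.

The construction relies on exact transmission over the links, and its gains may grow as the cost approaches the infimum. The trade-off between cost, controller order and link noise remains open.

\end{document}
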